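# Positive Definiteness of Jensen-Tsallis Kernels by Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Jensen-Tsallis kernels of Martins *et al.* (2008) connect the Boolean, Jensen-Shannon, and linear kernels through an index $q\in[0,2]$. Their positive definiteness was derived from the theory of negative definite functions, with different arguments for $q<1$ and $q>1$. This paper derives it from one polynomial identity and a change of variables. The same computation serves on both sides of $q=1$. It uses no theorem about kernels, and no integral has to be evaluated. The proof also covers the normalized kernel for all $q\in[0,2]$, where the original statement has $q\in[0,1]$.

## 1. Introduction

Entropy provides several useful kernels for histograms and other measures (Hein & Bousquet, 2005; Cuturi *et al.*, 2005). Martins *et al.* (2008; 2009) used the Tsallis entropies (Havrda & Charvát, 1967; Tsallis, 1988) to place some of them in two families, $\widetilde k_q$ and its normalized version $k_q$. Their main theorem (Martins *et al.*, 2008, Prop. 10) says that $\widetilde k_q$ is positive definite (pd) for $q\in[0,2]$, and that $k_q$ is pd for $q\in[0,1]$. The analytic work in its proof is done by results of Berg *et al.* (1984).

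The theorem rests on the scalar kernel

$$\kappa_q(x,y)\triangleq\frac{(x+y)^q-x^q-y^q}{q-1},\qquad x,y\ge0, \tag{1}$$

which is also known in probability. Lei and Nualart (2009) showed that, for $0<q<1$, it is an inner product of the functions $1-e^{-tx}$ and $1-e^{-ty}$. The range $1<q<2$ was added by Ruiz de Chávez and Tudor (2009) and Bardina and Bascompte (2010). These works give the shortest earlier route to the theorem that we know. We keep their feature map, and replace the calculation of the inner product by an algebraic identity.

This paper contributes the following:

- A *doubling identity*, which identifies (1) with an inner product by comparing the arguments $(x,y)$ and $(2x,2y)$.
- A self-contained proof, based on that identity, that both $\widetilde k_q$ and $k_q$ are pd for every $q\in[0,2]$.

Sec. 2 recalls the definitions, and Sec. 3 contains the whole proof. Sec. 4 compares it with earlier arguments and credits its ingredients. Sec. 5 concludes.

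## 2. Tsallis Entropies and Their Kernels

Throughout, $q\ge0$, and we set $0^q=0$ even when $q=0$. The *Tsallis entropy* of a probability vector $\mathbf p$ is

$$S_q(\mathbf p)\triangleq\frac{1-\sum_i p_i^q}{q-1}. \tag{2}$$

At $q=1$ it is defined by continuity, which gives the Shannon entropy. For probability vectors $\mathbf p_1,\mathbf p_2$ and $\boldsymbol\pi=(\pi_1,\pi_2)$, the *Jensen-Tsallis $q$-difference* is

$$T_q^{\boldsymbol\pi}(\mathbf p_1,\mathbf p_2)\triangleq S_q(\pi_1\mathbf p_1+\pi_2\mathbf p_2)-\pi_1^qS_q(\mathbf p_1)-\pi_2^qS_q(\mathbf p_2). \tag{3}$$

**Definition 1 (Martins *et al.*, 2008)** *Given nonzero measures $\boldsymbol\mu_1,\boldsymbol\mu_2\in\mathbb R_+^n$, write $\omega_j=\sum_i\mu_{ji}$, $\mathbf p_j=\boldsymbol\mu_j/\omega_j$, and $\pi_j=\omega_j/(\omega_1+\omega_2)$. The weighted Jensen-Tsallis kernels are*

$$\begin{aligned}
k_q(\boldsymbol\mu_1,\boldsymbol\mu_2)&\triangleq S_q(\boldsymbol\pi)-T_q^{\boldsymbol\pi}(\mathbf p_1,\mathbf p_2),\\
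\widetilde k_q(\boldsymbol\mu_1,\boldsymbol\mu_2)&\triangleq(\omega_1+\omega_2)^q\,k_q(\boldsymbol\mu_1,\boldsymbol\mu_2).
\end{aligned}$$

*If either measure is zero, $\widetilde k_q$ takes the value $0$.*

For fixed measures, both kernels are continuous functions of $q\in[0,\infty)$, because every entropy and every power in the definition is.

**Definition 2** *A symmetric real function $k$ is pd if $\sum_{j,l}c_jc_l\,k(z_j,z_l)\ge0$ for all finite families of points $z_j$ and real numbers $c_j$.*

## 3. Positive Definiteness

### 3.1. The Doubling Identity

For $0<q<2$ and $x,y\ge0$, put

$$v_x(t)\triangleq1-e^{-tx},\qquad \langle v_x,v_y\rangle\triangleq\int_0^\infty v_x(t)\,v_y(t)\,\frac{dt}{t^{1+q}}.$$

The integral converges because $0\le v_x(t)\le\min(tx,1)$.

**Proposition 1** *Let $0<q<2$ and $q\ne1$. There is a constant $\lambda>0$ such that $\kappa_q(x,y)=\lambda\langle v_x,v_y\rangle$ for all $x,y\ge0$.*

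*Proof:* For $c>0$, the substitution $t\mapsto t/c$ gives

$$\langle v_{cx},v_{cy}\rangle=c^q\langle v_x,v_y\rangle. \tag{4}$$

Hence $\langle v_x,v_x\rangle=Cx^q$ for all $x\ge0$, where $C=\langle v_1,v_1\rangle>0$. Next,

$$(1-ab)^2-(1-a)^2-(1-b)^2=(1-a^2)(1-b^2)-2(1-a)(1-b),$$

since both sides expand to $a^2b^2-(a+b-1)^2$. With $a=e^{-tx}$ and $b=e^{-ty}$, this is the doubling identity

$$v_{x+y}^2-v_x^2-v_y^2=v_{2x}v_{2y}-2v_xv_y. \tag{5}$$

Integrating it against $dt/t^{1+q}$ and using (4), we get

$$C\,[(x+y)^q-x^q-y^q]=(2^q-2)\,\langle v_x,v_y\rangle.$$

The claim follows because $2^q-2$ has the sign of $q-1$. □

### 3.2. The Weighted Kernels

**Proposition 2 (main theorem)** *For every $q\in[0,2]$, the kernel $\widetilde k_q$ is pd on $\mathbb R_+^n$, and the kernel $k_q$ is pd on $\mathbb R_+^n\setminus\{\mathbf 0\}$.*

*Proof:* By continuity in $q$, it suffices to verify the inequalities of Def. 2 for $0<q<2$, $q\ne1$.

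Insert (2) and (3) into Def. 1. The terms $1$, $\pi_1^q$, and $\pi_2^q$ cancel, leaving

$$(q-1)\,k_q(\boldsymbol\mu_1,\boldsymbol\mu_2)=\sum_i\big[(\pi_1p_{1i}+\pi_2p_{2i})^q-(\pi_1p_{1i})^q-(\pi_2p_{2i})^q\big].$$

Since $(\omega_1+\omega_2)\pi_jp_{ji}=\mu_{ji}$, this says that $\widetilde k_q(\boldsymbol\mu_1,\boldsymbol\mu_2)=\sum_i\kappa_q(\mu_{1i},\mu_{2i})$. For any measures $\boldsymbol\mu_j$ and real numbers $c_j$, Prop. 1 now gives

$$\sum_{j,l}c_jc_l\,\widetilde k_q(\boldsymbol\mu_j,\boldsymbol\mu_l)=\lambda\sum_i\int_0^\infty\Big(\sum_jc_j\,v_{\mu_{ji}}(t)\Big)^2\frac{dt}{t^{1+q}}\ \ge\ 0. \tag{6}$$

For $k_q$, let the measures have masses $\omega_j>0$. Rescaling $t$ once more gives $\int_0^\infty e^{-t\omega}t^{q-1}dt=D\,\omega^{-q}$ for $\omega>0$, where $D=\int_0^\infty e^{-t}t^{q-1}dt\in(0,\infty)$. Therefore

$$D\sum_{j,l}c_jc_l\,k_q(\boldsymbol\mu_j,\boldsymbol\mu_l)=\int_0^\infty\sum_{j,l}\big(c_je^{-t\omega_j}\big)\big(c_le^{-t\omega_l}\big)\,\widetilde k_q(\boldsymbol\mu_j,\boldsymbol\mu_l)\;t^{q-1}dt. \tag{7}$$

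The integrand is nonnegative by (6), applied with the coefficients $c_je^{-t\omega_j}$. □

## 4. Relation to Earlier Work

### 4.1. Other Proofs

**Negative definite functions** Martins *et al.* (2008) first show that the denormalized Tsallis entropy is negative definite. They use a theorem on fractional powers for $q<1$ (their Prop. 6), a different one for $q>1$ (their Prop. 7), and a limit for $q=1$. They then convert to a pd kernel (their Prop. 3), and normalize using their Prop. 9 and the Schur product theorem. All five of these results are quoted without proof. Sec. 3 invokes none of them and does not need the notion of negative definiteness.

**Two integral representations** The direct proofs start from

$$x^q=\frac1{\Gamma(-q)}\int_0^\infty\big(e^{-tx}-1\big)\frac{dt}{t^{1+q}}\qquad(0<q<1),$$

$$x^q=\frac1{\Gamma(-q)}\int_0^\infty\big(e^{-tx}-1+tx\big)\frac{dt}{t^{1+q}}\qquad(1<q<2).$$

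Lifshits and Volkova (2015, Sec. 2.2) compute $\langle v_x,v_y\rangle$ in this way, and Briët and Harremoës (2009) use the same formulas for Jensen divergences. Each integral diverges in the range of the other. So, even if the constants are left unevaluated, each range needs its own integrand, convergence check, and sign. These proofs are already short, and what (5) saves is the division into two ranges. Prop. 1 uses only the integral that defines the inner product, and the change of sign at $q=1$ comes out as the factor $2^q-2$.

**The mixed derivative** The division can also be avoided by writing

$$\kappa_q(x,y)=q\int_0^x\!\!\int_0^y(r+s)^{q-2}\,ds\,dr$$

and expressing the integrand as a Laplace transform. This is implicit in Lei and Nualart (2009, Thm. 1), and it reaches $q=1$ without a limit. However, one must evaluate a double integral that is singular at the origin, reorder the resulting triple integral, and evaluate the inner integrals. The values $q=0$ and $q=2$ still need a limit or a separate check. Prop. 1 involves no differentiation, antiderivative, or multiple integral, and the continuity argument that handles the endpoints also handles $q=1$.

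### 4.2. Sources of the Ingredients

The functions $v_x$ and the statement of Prop. 1 belong to the probability literature cited in Sec. 1. The relation $\langle v_x,v_x\rangle=Cx^q$ is the scalar, second-order case of Marchaud's formula for fractional powers (Marchaud, 1927; Berens *et al.*, 1968). The reduction of $\widetilde k_q$ to single coordinates is already present in Martins *et al.* (2008).

Step (7) is the classical argument for entrywise powers of Cauchy matrices (see Bhatia, 2006). It works for every positive exponent, which is the only reason that we obtain a larger range for $k_q$.

The idea behind (5) is to group the same masses in two ways, a device familiar from axiomatic characterizations of the Tsallis entropy (Aczél & Daróczy, 1975; Leinster, 2019). Merging masses $x$ and $y$ lowers the sum of their features by $v_x+v_y-v_{x+y}=v_xv_y$. Now merge the four masses $x,x,y,y$ into one. If equal masses are paired first, the total loss is $v_x^2+v_y^2+v_{2x}v_{2y}$. If each $x$ is first paired with a $y$, it is $2v_xv_y+v_{x+y}^2$. Equating the two gives (5). To our knowledge, this identity has not previously been used to prove positive definiteness, and that use is the only part of the proof we claim as new.

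## 5. Conclusion

Both weighted Jensen-Tsallis kernels are pd for all $q\in[0,2]$, and the proof needs only a polynomial identity, the rescaling of an integral, and continuity in $q$. The argument also accounts for the range of the index: $0<q<2$ is exactly the condition for $1-e^{-t}$ to be square integrable against $dt/t^{1+q}$. The Boolean and linear kernels are the limits at the two ends of that range.

## References

Aczél, J., & Daróczy, Z. (1975). *On measures of information and their characterizations*. Academic Press.

Bardina, X., & Bascompte, D. (2010). Weak convergence towards two independent Gaussian processes from a unique Poisson process. *Collect. Math.*, *61*, 191–204.

Berens, H., Butzer, P. L., & Westphal, U. (1968). Representation of fractional powers of infinitesimal generators of semigroups. *Bull. Amer. Math. Soc.*, *74*, 191–196.

Berg, C., Christensen, J., & Ressel, P. (1984). *Harmonic analysis on semigroups*. Springer.

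Bhatia, R. (2006). Infinitely divisible matrices. *Amer. Math. Monthly*, *113*, 221–235.

Briët, J., & Harremoës, P. (2009). Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A*, *79*, 052311.

Cuturi, M., Fukumizu, K., & Vert, J.-P. (2005). Semigroup kernels on measures. *JMLR*, *6*, 1169–1198.

Havrda, J., & Charvát, F. (1967). Quantification method of classification processes: concept of structural α-entropy. *Kybernetika*, *3*, 30–35.

Hein, M., & Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures. *Proc. 10th AISTATS*.

Lei, P., & Nualart, D. (2009). A decomposition of the bifractional Brownian motion and some applications. *Statist. Probab. Lett.*, *79*, 619–624.

Leinster, T. (2019). A short characterization of relative entropy. *J. Math. Phys.*, *60*, 023302.

Lifshits, M., & Volkova, K. (2015). Bifractional Brownian motion: existence and border cases. arXiv:1502.02217.

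Marchaud, A. (1927). Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl. (9)*, *6*, 337–425.

Martins, A. F. T., Figueiredo, M. A. T., Aguiar, P. M. Q., Smith, N. A., & Xing, E. P. (2008). Nonextensive entropic kernels. *Proc. 25th ICML*.

Martins, A. F. T., Smith, N. A., Xing, E. P., Aguiar, P. M. Q., & Figueiredo, M. A. T. (2009). Nonextensive information theoretic kernels on measures. *JMLR*, *10*, 935–975.

Ruiz de Chávez, J., & Tudor, C. (2009). A decomposition of sub-fractional Brownian motion. *Math. Reports*, *11(61)*, 67–74.

Tsallis, C. (1988). Possible generalization of Boltzmann-Gibbs statistics. *J. Stat. Phys.*, *52*, 479–487.
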